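\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\bm{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\err}{err}

\title{Instance-Dependent Generalization Bounds via Medians:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hou, Kassraie, Kratsios, Krause and Rothfuss bound the generalization gap of a sample-dependent function by its regularity on the cells of a fixed partition. We give a short, elementary proof of their concentration theorem, for H\"older and for smooth functions, with their rates and explicit constants. Its only substantial input is the bounded differences inequality. The key observation is that the amount by which a cell exceeds its share of the bound has median zero. The published statement needs three amendments, and we show by counterexample that none can be omitted. For nonnegative Lipschitz functions, which cover the losses used in the applications, we obtain the statement as published.
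\end{abstract}

\section{Introduction}

A learned function depends on its training sample, so its training error is a biased estimate of its risk. Regularity limits this bias, but a trained model may be steep in one region and almost flat elsewhere. \citet{hou2023} therefore partition the domain into $k$ cells and charge each cell only for the regularity that the function has there. Their main result (Theorem~10, in their Section~6) is a concentration inequality of this form, from which their generalization bounds follow.

The difficulty is that the local regularity constants are chosen after the sample is seen. The function can be rough on exactly those cells where the sample is unrepresentative. A union bound over the cells would handle this, but it would put $\log k$ into the leading term.

We instead let many cells fail, and measure by how much. On each cell we consider the \emph{excess}: the largest amount by which a function with values in $[0,1]$ violates the desired bound. If that bound holds with probability $1/2$, the excess has median zero. One sample point moves it by at most one, so on a cell with $n$ points its mean is at most $\sqrt n/2$. For a sample of size $N$, these means add up to at most $\sqrt{kN}/2$, and the theorem already contains a term of this size.

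The resulting proof has three features.
1) It is self-contained, and uses no convergence theorem for Wasserstein distances, no wavelets and no entropy estimates.
2) A single second-moment computation treats H\"older and smooth functions in every dimension.
3) It replaces a step of the published proof that is not valid as written (Section~\ref{sec:relation}).

\paragraph{Outline}
\begin{itemize}
\item Section~\ref{sec:gen} fixes notation and states the generalization bound (Corollary~\ref{cor:gen}).
\item Section~\ref{sec:main} states the concentration theorem (Theorem~\ref{thm:main}), compares it with the published version, and outlines the proof.
\item Appendix~\ref{app:proofs} contains the proofs and Appendix~\ref{app:helper} the two lemmas they use. The whole proof of Theorem~\ref{thm:main} is in Appendices~\ref{app:main} and~\ref{app:helper}.
\end{itemize}

\section{Related Work}

The only earlier argument for the theorem that we know is that of \citet{hou2023}. It changes measure on each cell and imports the expected distance between a measure and its empirical version from \citet{kloeckner2020}. It then adds the fluctuations through lemmas on sub-Gaussian variables, and imports a bound on the cell counts from \citet{canonne2020}. Kloeckner proves his estimate by a dyadic decomposition for H\"older functions and by Daubechies wavelets for smooth ones. He notes that metric entropy and chaining are an alternative.

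Our estimate on a single cell is assembled from classical ideas. Multiscale partitions go back to \citet{dudley1969}; see also \citet{boissard2014}, \citet{weed2019} and, for explicit constants, \citet{fournier2022}. We follow Kloeckner in decomposing the test function and in the choice of depth. In place of wavelets we use piecewise polynomials, as in \citet{kolmogorov1961} and \citet{birman1967}, together with the standard second-moment bound for a finite-dimensional function space.

Partition-based generalization bounds appear in the theory of algorithmic robustness \citep{xu2012,kawaguchi2022,than2024}. There each cell is charged the variation of the loss on it, without a factor that decays with the number of its sample points. Our bound on the cell counts is the folklore one recorded by \citet{canonne2020}.

Our contribution is the way the cells are combined. It has two precedents. A function with bounded differences that vanishes on half of a product space is small on most of it; this is the blowing-up principle \citep{marton1986,talagrand1995}. The excess also resembles the dual form of the outlier-robust Wasserstein distance of \citet{nietert2021}. They constrain the Lipschitz constant and penalize the range, whereas we do the reverse. No result from these works is needed below.

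\section{A Localized Generalization Bound}\label{sec:gen}

Throughout, $\calZ\subset\R^d$ is compact, $\mu$ is a Borel probability measure on $\calZ$, and $Z_1,\dots,Z_N$ are independent with law $\mu$. We fix a Borel partition $\bP$ of $\calZ$ into $k$ nonempty cells, independently of the sample. The number of sample points in a cell $P$ is $N_P$, and cells with $N_P=0$ contribute zero to the sums in our bounds. For $0<\alpha\le1$ we write
\[
\Lip_\alpha(g|P)=\sup_{x\ne y\in P}\frac{|g(x)-g(y)|}{\|x-y\|_2^\alpha},
\qquad
\osc(g|P)=\sup_Pg-\inf_Pg ,
\]
with $\Lip_\alpha(g|P)=0$ if $P$ is a point. We omit $P$ when it is the whole domain, and $\alpha$ when it equals $1$.

In supervised learning, $\calZ=\calX\times\calY$ with $\calX\subset\R^{d-1}$ and $\calY\subset\R$. Let $\mathfrak R(f)$ and $\hat{\mathfrak R}(f)$ be the averages of $\ell(f(x),y)$ under $\mu$ and over the sample, and let $P_\calX$ be the projection of $P$ to $\calX$.

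\begin{corollary}[Lipschitz predictors]\label{cor:gen}
Let $\ell:\calY\times\calY\to[0,\infty)$ be $L_\ell$-Lipschitz. Let $\hat f^N:\calX\to\calY$ depend arbitrarily on the sample, with $\Lip(\hat f^N)\le L_{\hat f}$ almost surely. For $0<\delta\le1$, with probability greater than $1-\delta$,
\begin{align*}
\mathfrak R(\hat f^N)-\hat{\mathfrak R}(\hat f^N)
\le{}& C_{d,1}L_\ell\sum_{P\in\bP}\frac{N_P}{N}\rate_{d,1}(N_P)\max\{1,\Lip(\hat f^N|P_\calX)\}\diam(P)\\
&+\sqrt{\frac{\ln(4/\delta)}{N}}\,L_\ell\max\{1,L_{\hat f}\}\max_{P\in\bP}\diam(P)\\
&+\mathbf 1_{\{k>1\}}\frac{\|\ell\|_\infty}{\sqrt N}\max\big\{\sqrt{2\ln(4/\delta)},\sqrt k\big\},
\end{align*}
where $C_{d,1}$ and $\rate_{d,1}$ are given in Table~\ref{tab:rates}.
\end{corollary}

For $d\ge3$ this is Theorem~4 of \citet{hou2023} for nonnegative losses. For $d=2$ it keeps the logarithmic factor that appears in their main theorem but not in the display of their Theorem~4. The proof is in Appendix~\ref{app:gen}.

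\section{Main Result}\label{sec:main}

For an integer $s\ge1$ let $\|g\|_{s:A}=\max_{|\beta|\le s}\sup_{A}|\partial^\beta g|$. We denote the convex hull of a cell $P$ by $\hat P$.

\begin{theorem}\label{thm:main}
Let $0<\delta\le1$ and $L\ge0$, and let $g^N:\calZ\to\R$ depend arbitrarily on $Z_1,\dots,Z_N$. Put
\begin{align*}
\mathrm{gap}&=\int g^N\,d\mu-\frac1N\sum_{i=1}^Ng^N(Z_i),\\
\err(\alpha)&=\sqrt{\frac{\ln(4/\delta)}{N}}\,L\max_{P\in\bP}\diam(P)^\alpha
+\frac{\osc(g^N)}{\sqrt N}\max\big\{\sqrt{2\ln(4/\delta)},\sqrt k\big\}.
\end{align*}
\begin{enumerate}
\item[(i)] \textbf{H\"older case.} Let $0<\alpha\le1$, and suppose that $\Lip_\alpha(g^N)\le L$ almost surely. With probability greater than $1-\delta$,
\[
\mathrm{gap}\le C_{d,\alpha}\sum_{P\in\bP}\frac{N_P}{N}\rate_{d,\alpha}(N_P)\diam(P)^\alpha\Lip_\alpha(g^N|P)+\err(\alpha).
\]
\item[(ii)] \textbf{Smooth case.} Let $s\ge1$ be an integer. Suppose that almost surely, for every cell $P$, the function $g^N$ is given as a $C^s$ function near $\hat P$ with $\|g^N\|_{s:\hat P}\le L$. With probability greater than $1-\delta$,
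\[
\mathrm{gap}\le C_{d,s}\sum_{P\in\bP}\frac{N_P}{N}\rate_{d,s}(N_P)\max\{\diam(P),\diam(P)^s\}\,\|g^N\|_{s:\hat P}+\err(1).
\]
\end{enumerate}
The rates and constants are those of Table~\ref{tab:rates}. In each case a single event serves all admissible functions and all $L$.
\end{theorem}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{@{}llll@{}}
\toprule
Case & Regime & $\rate(n)$ & Constant\\
\midrule
H\"older & $d<2\alpha$ & $n^{-1/2}$ & $d^{\alpha/2}\,2^{d/2-2\alpha}/(1-2^{d/2-\alpha})$\\
& $d=2\alpha$ & $(\alpha2^{\alpha+2}+\log_2n)\,n^{-1/2}$ & $d^{\alpha/2}/(\alpha2^{\alpha+1})$\\
& $d>2\alpha$ & $n^{-\alpha/d}$ & $2d^{\alpha/2}\Big(\frac{d/2-\alpha}{2\alpha(1-2^{\alpha-d/2})}\Big)^{2\alpha/d}\Big(1+\frac{\alpha}{2^\alpha(d/2-\alpha)}\Big)$\\
\midrule
Smooth & $d<2s$ & $n^{-1/2}$ & depends only on $d,s$\\
& $d=2s$ & $(1+\log n)\,n^{-1/2}$ & depends only on $d,s$\\
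& $d>2s$ & $n^{-s/d}$ & depends only on $d,s$\\
\bottomrule
\end{tabular}
\caption{The rates and constants, unchanged from Table~2 of \citet{hou2023}.}
\label{tab:rates}
\end{table}

\subsection{Relation to the Published Statement}\label{sec:relation}

Read literally, the published theorem is false. Theorem~\ref{thm:main} amends it in three places.
\begin{enumerate}
\item[(a)] The sum in (i) has $\diam(P)^\alpha$ in place of $\diam(P)$, as scaling requires. Nothing changes when $\alpha=1$.
\item[(b)] The last term has $\osc(g^N)$ in place of $\|g^N\|_\infty$. For $g^N\ge0$ our term is no larger than the published one. For signed functions it is larger by a factor of at most $2$. This is the factor between the $\ell_1$ and total variation distances, which the published proof identifies.
\item[(c)] In (ii), derivatives are measured on $\hat P$, and cells of diameter above $1$ are charged $\diam(P)^s$. Nothing changes for convex cells of diameter at most $1$. If the constant may depend on $\diam(\calZ)$, nothing changes for any convex cells.
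\end{enumerate}

\begin{proposition}[The amendments are needed]\label{prop:needed}
Theorem~\ref{thm:main} becomes false if (a), (b), or either half of (c) is undone.
\end{proposition}

The counterexamples are in Appendix~\ref{app:needed}. We do not claim that $2$ is the best factor in (b).

There is also a gap in the published proof. Step~2 of its Appendix~A.6 applies a tail bound for sums of \emph{centered} variables to the absolute deviations $|W_P-\E[W_P\mid N_P]|$ of the local Wasserstein distances $W_P$. These are not centered. Their average with weights $N_P/N$ can have mean of order $\sqrt{k/N}\max_P\diam(P)^\alpha$, which exceeds the asserted bound by a factor of order $\sqrt k$. The argument below shows that the theorem does not suffer this loss.

\subsection{Proof Outline}

\paragraph{Step 1: One cell.} We approximate a function by piecewise polynomials on dyadic cubes. Each increment lies in a space of known dimension, so Cauchy--Schwarz bounds its contribution. This gives each cell's share of the bound with probability at least $1/2$.

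\paragraph{Step 2: The excess.} The excess over that share has median zero and bounded differences. Hence the total excess $\Psi$ has mean at most $\sqrt{kN}/2$. So does the mismatch $T$ between the expected and observed cell counts.

\paragraph{Step 3: Summation.} We write $g^N$ as a function that is constant on cells plus a multiple of a function with values in $[0,1]$. The first part costs $T$, and the second costs $T+\Psi$ beyond the cells' shares. Both quantities concentrate.

\medskip
These steps prove (i), and they prove (ii) with $\sqrt d\,L$ in place of $L$ in $\err(1)$. A fourth step serves only to remove this factor $\sqrt d$.

\section{Conclusion}

The localized concentration inequality rests on a median bound for each cell and on bounded differences. The geometry of $\R^d$ determines the rates only through the median bound. Steps~2 and~3 therefore apply to any other local measure of regularity for which such a bound is available.

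\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $P$ be a cell of diameter $D$. We define an exponent $r$, a seminorm $|\cdot|_P$ and a budget $b$ by
\begin{equation}\label{eq:setup}
\begin{aligned}
\text{(i)}\quad& r=\alpha, & |g|_P&=(\sqrt d\,D)^\alpha\Lip_\alpha(g|P), & b(n)&=d^{-\alpha/2}C_{d,\alpha}\,n\rate_{d,\alpha}(n),\\
\text{(ii)}\quad& r=s, & |g|_P&=4(2d)^s\max\{D,D^s\}\,A_P(g), & b(n)&=c_{d,s}\,n\rate_{d,s}(n),
\end{aligned}
\end{equation}
and $b(0)=0$. Here $A_P(g)=\max_{1\le|\beta|\le s}\sup_{\hat P}|\partial^\beta g|$, and $c_{d,s}$ is the constant of Lemma~\ref{lem:cell}. A \emph{test function} on $P$ is an $\alpha$-H\"older function on $P$ in case (i), and a $C^s$ function near $\hat P$ with $A_P(g)<\infty$ in case (ii). All suprema over functions range over test functions. Adding a constant to $g$ does not change $|g|_P$.

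Cells with $\mu(P)=0$ almost surely contain no sample point, and we leave them out of all sums. For the others, let $n_P=N\mu(P)$ and $\mu_P=\mu(\,\cdot\mid P)$, and put
\[
\xi_P(g)=\sum_{i:\,Z_i\in P}\big(\mu_P(g)-g(Z_i)\big),
\qquad
\Delta_P(g)=n_P\,\mu_P(g)-\sum_{i:\,Z_i\in P}g(Z_i),
\]
where $\mu_P(g)=\int g\,d\mu_P$. Thus $N\cdot\mathrm{gap}=\sum_P\Delta_P(g^N)$.

The \emph{label} of $Z_i$ is the cell that contains it. Given the labels, the $Z_i$ are independent, and those in $P$ have law $\mu_P$. For fixed labels, every supremum below is a supremum of continuous functions of the sample, so it is measurable.

\paragraph{Step 1 (One cell).} Let $U_P=\sup\{\xi_P(g):|g|_P\le1\}$, so that $\xi_P(g)\le U_P|g|_P$ for every test function. By Lemma~\ref{lem:cell},
\begin{equation}\label{eq:median}
\sP\big(U_P\le b(N_P)\mid\text{labels}\big)\ge\tfrac12,
\qquad
\E[U_P\mid\text{labels}]\le b(N_P).
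\end{equation}

\paragraph{Step 2 (The excess).} Define
\[
\Psi_P=\sup_{0\le h\le1\text{ on }P}\big\{\xi_P(h)-b(N_P)|h|_P\big\},
\qquad
\Psi=\sum_P\Psi_P,
\qquad
T=\sum_P(n_P-N_P)_+ .
\]
Taking $h=0$ shows that $\Psi_P\ge0$, and $\Psi_P=0$ whenever $U_P\le b(N_P)$. Given the labels, $\Psi_P$ is a function of $N_P$ independent points, and changing one of them changes it by at most $1$. By \eqref{eq:median} and Lemma~\ref{lem:bd}(c) with $K=1$,
\begin{equation}\label{eq:means}
\E[\Psi\mid\text{labels}]\le\tfrac12\sum_P\sqrt{N_P}\le\tfrac12\sqrt{kN}.
\end{equation}
Since $T=\frac12\sum_P|n_P-N_P|$ and $\operatorname{Var}N_P\le n_P$, we also have $\E T\le\frac12\sum_P\sqrt{n_P}\le\frac12\sqrt{kN}$.

\paragraph{Step 3 (Summation).} The variable $T$ is a function of the labels, and changing one label changes it by at most $1$. Apply Lemma~\ref{lem:bd}(a) to $T$, and to $\Psi$ given the labels. For $t>0$ this yields
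\[
\E e^{tT}\le e^{t\sqrt{kN}/2+t^2N/8},
\qquad
\E e^{t(T+\Psi)}\le e^{t\sqrt{kN}+t^2N/4}.
\]
Let $\lambda=\ln(4/\delta)$ and $\tau=\max\{\sqrt{2\lambda},\sqrt k\}$. By Chernoff's bound, each of the inequalities
\begin{equation}\label{eq:tails}
T\le\tfrac12\sqrt N\big(\sqrt k+\sqrt{2\lambda}\big)\le\sqrt N\,\tau,
\qquad
T+\Psi\le\sqrt N\big(\sqrt k+\sqrt\lambda\big)\le\sqrt N\big(\tau+\sqrt\lambda\big)
\end{equation}
fails with probability at most $\delta/4$.

The rest of this step is deterministic. Write $g=g^N$, $M=\osc(g)$ and $\omega=\max_P\osc(g|P)\le M$. Let $a_P=\min\{\inf_Pg,\ \sup_\calZ g-\omega\}$. Then $g=a_P+\omega h_P$ on $P$, for a test function $h_P$ with $0\le h_P\le1$ on $P$ and $\omega|h_P|_P\le|g|_P$. (If $\omega=0$, take $h_P=0$.) The numbers $a_P$ lie in an interval of length $M-\omega$, and $\sum_P(n_P-N_P)=0$. Hence
\begin{equation}\label{eq:split}
N\cdot\mathrm{gap}\le(M-\omega)T+\omega\sum_P\Delta_P(h_P).
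\end{equation}
For every test function with $0\le h\le1$ on $P$,
\begin{equation}\label{eq:cellbound}
\Delta_P(h)=(n_P-N_P)\mu_P(h)+\xi_P(h)\le(n_P-N_P)_++\Psi_P+b(N_P)|h|_P .
\end{equation}
Combining \eqref{eq:tails}, \eqref{eq:split} and \eqref{eq:cellbound}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:final}
\begin{aligned}
N\cdot\mathrm{gap}&\le\sum_Pb(N_P)|g|_P+(M-\omega)T+\omega(T+\Psi)\\
&\le\sum_Pb(N_P)|g|_P+M\sqrt N\,\tau+\omega\sqrt{N\lambda}.
\end{aligned}
\end{equation}
In case (i) we have $\omega\le L\max_P\diam(P)^\alpha$, and dividing by $N$ finishes the proof. In case (ii) the gradient has Euclidean norm at most $\sqrt d\,L$ on each $\hat P$, so $\omega\le\sqrt d\,L\max_P\diam(P)$. It remains to replace $\sqrt{N\lambda}$ by $\sqrt{N\lambda/d}$ in that case.

\paragraph{Step 4 (The factor $\sqrt d$ in the smooth case).} Here we are free to enlarge the budget. This lets us make it deterministic and avoid concentrating in two stages.

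Choose an integer $K\ge2$, depending only on $d$, such that $c=K/(K-1)$ satisfies $c^3\le1+1/\sqrt{2d}$. Replace $b$ by $(1+K^2)b$, also in the definition of $\Psi$. By \eqref{eq:median} and Markov's inequality, now $\sP(\Psi_P>0\mid\text{labels})\le1/(1+K^2)$. Lemma~\ref{lem:bd}(c) then improves \eqref{eq:means} to $\E\Psi\le\sqrt{kN}/(2K)$. Define
\[
\Phi_P=\sup_{0\le h\le1\text{ on }P}\big\{\Delta_P(h)-b(\lfloor Kn_P\rfloor)|h|_P\big\},
\qquad
\Phi=\sum_P\Phi_P .
\]
Then $(n_P-N_P)_+\le\Phi_P\le n_P$, where the lower bound comes from constant $h$. Since $b$ is nondecreasing, we get two comparisons, the second for every test function with $0\le h\le1$ on $P$:
\begin{equation}\label{eq:compare}
\Phi_P\le(n_P-N_P)_++\Psi_P+\frac{(N_P-n_P)_+}{K-1},
\qquad
\Delta_P(h)\le c\,\Phi_P+b(K^2N_P)|h|_P .
\end{equation}
The first follows from \eqref{eq:cellbound} if $N_P\le Kn_P$, and from $\Phi_P\le n_P$ otherwise. The second follows from the definition of $\Phi_P$ if $n_P\le KN_P$, and from $\Delta_P(h)\le n_P\le c(n_P-N_P)$ otherwise.

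Summing the first comparison gives $\Phi\le cT+\Psi$. Hence $\E\Phi\le\frac12(c+1/K)\sqrt{kN}\le\frac12c^2\sqrt{kN}$. Removing a sample point raises $\Phi$ by an amount in $[0,1]$, and inserting one lowers it by an amount in $[0,1]$. So Lemma~\ref{lem:bd}(a) applies to $\Phi$ without conditioning. With probability at least $1-\delta/4$,
\[
\frac{c\,\Phi}{\sqrt N}\le\frac{c^3}{2}\big(\sqrt k+\sqrt{2\lambda}\big)
\le\tau+(c^3-1)\sqrt{2\lambda}\le\tau+\sqrt{\lambda/d},
\]
where the middle inequality uses $c^3\le2$. Insert the second comparison into \eqref{eq:split}, and use this bound together with the bound on $T$ in \eqref{eq:tails}. With probability at least $1-\delta/2$,
\[
N\cdot\mathrm{gap}\le\sum_Pb(K^2N_P)|g|_P+M\sqrt N\,\tau+\omega\sqrt{N\lambda/d}.
\]
Finally, $b(K^2n)\le C\,b(n)$ for all $n$, with $C$ depending only on $d$ and $s$. This proves (ii). \qed

\subsection{Proof of Corollary~\ref{cor:gen}}\label{app:gen}

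Let $g^N(x,y)=\ell(\hat f^N(x),y)$. Then $\osc(g^N)\le\|\ell\|_\infty$ and $\Lip(g^N|P)\le L_\ell\max\{1,\Lip(\hat f^N|P_\calX)\}$ for every $P\subseteq\calZ$. For $k>1$, apply Theorem~\ref{thm:main}(i) with $\alpha=1$ and $L=L_\ell\max\{1,L_{\hat f}\}$.

For $k=1$ we have $T=0$. By \eqref{eq:means} and Lemma~\ref{lem:bd}(a), with probability at least $1-\delta/2$,
\[
\Psi/\sqrt N\le\tfrac12+\sqrt{\tfrac12\ln(2/\delta)}\le\sqrt{\tfrac12+\ln(2/\delta)}\le\sqrt{\ln(4/\delta)} .
\]
The first line of \eqref{eq:final} now gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:needed}}\label{app:needed}

\paragraph{Amendment (a).} Take $\alpha=\delta=1/2$, $k=1$, and $\mu$ uniform on $\calZ=[0,D]^2$. Let $g^N(z)=(\min_i\|z-Z_i\|_2/D)^{1/2}$ and $L=D^{-1/2}$. Discs of radius $D/\sqrt{2\pi N}$ around the sample cover at most half of $\calZ$, so $\mathrm{gap}\ge\frac12(2\pi N)^{-1/4}$. On the other hand, $\err(1/2)=O(N^{-1/2})$ uniformly in $D$, and the sum with $\diam(P)$ in place of $\diam(P)^{1/2}$ is $O(D^{1/2})$. For large $N$ and then small $D$, the bound fails for every sample.

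\paragraph{Amendment (b).} Let $\mu$ be uniform on $\{1,\dots,k\}$, let the cells be the points, and take $\delta=4e^{-k/2}$. Let $g^N$ equal the sign of $N/k-N_P$ on $P$. The bound with $\|g^N\|_\infty$ in place of $\osc(g^N)$ implies $\sum_P|1/k-N_P/N|\le\sqrt{k/N}$. By the central limit theorem, the lower limit of its failure probability as $N\to\infty$ is at least
\[
p_k=\sP\Big(\frac1k\sum_{j=1}^k|G_j-\bar G|>1\Big),
\]
where the $G_j$ are independent standard normal variables with average $\bar G$. The event that all $|G_j|\ge1/2$ has probability above $0.617^k$. Given this event, the $G_j$ are independent and symmetric with $\E|G_j|>1.14$. The law of large numbers gives $p_k\ge\frac12\cdot0.617^k$ for large $k$. Since $e^{-1/2}<0.607$, this eventually exceeds $\delta$.

\paragraph{Amendment (c).} Take $d=5$, $s=2$, $\delta=1/2$ and $\calZ=[0,m]^5$ with $m$ even. Let $\mu$ be uniform on the set $S$ of centers of the unit cubes, and let $N=m^5/2$. Fix a smooth bump with values in $[0,1]$ that equals $1$ near $0$ and is supported in $(-\frac12,\frac12)^5$. Let $g^N$ be the sum of its translates to the unsampled centers. Then $\mathrm{gap}\ge1/2$, and $\|g^N\|_{2:\calZ}\le L$ with $L$ independent of $m$. For $k=1$, the bound without $\diam(P)^s$ is $O(1/m)$, so it fails for large $m$.

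Now rescale to $[0,1]^5$ and use $z\mapsto m^{-2}g^N(mz)$. Its norm is still at most $L$, and its gap is at least $m^{-2}/2$. Partition the cube into $S/m$ and its complement. The norm on $S/m$ is at most $m^{-2}$, and the complement contains no sample point. The bound with $P$ in place of $\hat P$ is therefore $O(m^{-4}+m^{-5/2})$, and it fails for large $m$. \qed

\section{Helper Lemmas}\label{app:helper}

\subsection{Bounded Differences}

\begin{lemma}\label{lem:bd}
Let $F$ be a measurable function of $n$ independent random variables. Suppose that changing any one variable changes $F$ by at most $1$. Then:
\begin{enumerate}
\item[(a)] $\E e^{t(F-\E F)}\le e^{t^2n/8}$ for all $t\in\R$.
\item[(b)] $\sP(F\le\E F+\sqrt n/2)\ge1/2$.
\item[(c)] If $\sP(F>0)\le1/(1+K^2)$ for some $K>0$, then $\E F\le\sqrt n/(2K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the bounded differences inequality of \citet{mcdiarmid1989} in exponential form; see \citet[Theorem~6.2 and its proof]{boucheron2013}. For the rest we may assume $n\ge1$. Letting $t\to0$ in (a) gives $\operatorname{Var}F\le n/4$. The one-sided Chebyshev inequality then gives, for either sign and all $a>0$,
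\[
\sP\big(\pm(F-\E F)\ge a\sqrt n/2\big)\le1/(1+a^2).
\]
Taking $a=1$ proves (b). For (c), if $\E F=a\sqrt n/2$ with $a>0$, then $1/(1+K^{-2})\le\sP(F\le0)\le1/(1+a^2)$, so $a\le1/K$.
\end{proof}

\subsection{The Estimate on One Cell}

\begin{lemma}\label{lem:cell}
Let $r$, $|\cdot|_P$ and $b$ be as in \eqref{eq:setup}, with $c_{d,s}$ large enough in terms of $d$ and $s$. Let $X_1,\dots,X_n$ be independent with law $\nu$ on $P$, and put
\[
\xi(g)=\sum_{i=1}^n\big(\nu(g)-g(X_i)\big),\qquad U=\sup_{|g|_P\le1}\xi(g).
\]
Then $0\le U\le n$, $\E U\le b(n)$ and $\sP(U\le b(n))\ge1/2$.
\end{lemma}

\begin{proof}
We may assume that $n\ge1$ and $D=\diam(P)>0$, since otherwise $U=0$. Enclose $P$ in a cube of side $D$ and subdivide it dyadically. At level $j$ this cuts $P$ into at most $2^{jd}$ pieces, each inside a cube of side $D2^{-j}$. Let $V_j$ be the space of functions on $P$ that are polynomials of degree less than $r$ on each piece. Then $\dim V_j\le q2^{jd}$, where $q=1$ in case (i) and $q=\binom{d+s-1}{d}$ in case (ii).

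\emph{Approximation.} If $|g|_P\le1$, there are $g_j\in V_j$, with $g_0$ constant, such that on $P$
\begin{equation}\label{eq:approx}
|g-g_j|\le\tfrac12\,2^{-jr}\quad(j\ge0),
\qquad
|g_j-g_{j-1}|\le\tfrac12\,2^{-jr}\quad(j\ge1).
\end{equation}
In case (i), $g$ oscillates by at most $2^{-j\alpha}$ on a piece of level $j$. Enclose its values there in a closed interval of exactly that length, chosen inside the interval of the parent piece, and let $g_j$ be the midpoint. Successive midpoints differ by at most $\frac12(2^\alpha-1)2^{-j\alpha}\le\frac12 2^{-j\alpha}$.

In case (ii), let $g_0$ be a value of $g$ on $P$. For $j\ge1$, let $g_j$ be the Taylor polynomial of degree $s-1$ at a point of each piece. Taylor's formula along segments in $\hat P$ gives $|g-g_j|\le d^s\max\{D,D^s\}A_P(g)2^{-js}\le2^{-s-2}2^{-js}$ for all $j\ge0$. The triangle inequality gives \eqref{eq:approx}.

\emph{Second moments.} Let $(e_l)$ be an orthonormal basis of $V_j$ in $L^2(\nu)$, and let $S_j=(\sum_l\xi(e_l)^2)^{1/2}$. Since $\E\xi(e_l)^2\le n$, we have $\E S_j\le\sqrt{qn}\,2^{jd/2}$. The $\nu$-null elements of $V_j$ form a finite-dimensional space, so almost surely they all vanish on the sample. Cauchy--Schwarz then gives $\xi(v)\le S_j\sup_P|v|$ for all $v\in V_j$. Apply $\xi$ to
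\[
g=g_0+\sum_{j=1}^J(g_j-g_{j-1})+(g-g_J).
\]
Since $\xi(g_0)=0$, \eqref{eq:approx} gives $U\le n2^{-Jr}+\frac12\sum_{j=1}^J2^{-jr}S_j$. With $\gamma=d/2-r$, it follows that for every $J\ge0$,
\begin{equation}\label{eq:B}
B:=\E U+\frac{\sqrt n}{2}\le\sqrt q\,\Big(n2^{-Jr}+\frac{\sqrt n}{2}\sum_{j=0}^J2^{j\gamma}\Big).
\end{equation}

By \eqref{eq:approx} with $j=0$, every $g$ with $|g|_P\le1$ has $\osc(g|P)\le1$. Hence $0\le U\le n$, and Lemma~\ref{lem:bd}(b) gives $\sP(U\le B)\ge1/2$. It remains to check that $\min\{n,B\}\le b(n)$.

\emph{Choice of depth.} Each case below gives the rate in Table~\ref{tab:rates}, which settles (ii). For (i), where $q=1$ and $r=\alpha\le1$, we also compare constants.
\begin{itemize}
\item If $\gamma>0$, put $\theta=2r(1-2^{-\gamma})/\gamma$ and $x=(\theta^2n)^{1/d}$. For $x\ge1$, take $J=\lfloor\log_2x\rfloor$. Then $2^{-Jr}\le2^rx^{-r}$, and the sum in \eqref{eq:B} is at most $x^\gamma/(1-2^{-\gamma})=(2r/\gamma)\sqrt n\,x^{-r}$. Thus
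\[
\min\{n,B\}\le\sqrt q\,(2^r+r/\gamma)\,nx^{-r}=\sqrt q\,(2^r+r/\gamma)\,\theta^{-2r/d}n^{1-r/d}.
\]
This also holds for $x<1$, when the right side exceeds $n$. In (i), $b(n)=(2+2^{1-r}r/\gamma)\theta^{-2r/d}n^{1-r/d}$, which is at least as large.
\item If $\gamma=0$, take $J=\lceil\log_2(n)/(2r)\rceil$. Then $B\le\sqrt{qn}\,\big(2+\log_2(n)/(4r)\big)$. In (i), $b(n)=\sqrt n\,\big(2+\log_2(n)/(2^{r+1}r)\big)$, which is at least as large.
\item If $\gamma<0$, let $J\to\infty$. Then $B\le\sqrt{qn}/\big(2(1-2^\gamma)\big)$. In (i) this is at most $\sqrt2\,b(n)$, and we remove the factor $\sqrt2$ next.
\end{itemize}

\emph{The constant on the line.} The remaining case is (i) with $d=1$ and $\alpha>1/2$. Put $\rho=2^\gamma\in[2^{-1/2},1)$, so that $b(n)=\sqrt n\,\rho^2/(\sqrt2(1-\rho))$. Rescale so that $D=1$ and $P\subseteq[0,1]$. The extension $x\mapsto\inf_{y\in P}\{g(y)+|x-y|^\alpha\}$ lets us assume that $P=[0,1]$.

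By \eqref{eq:approx} and the continuity of $g$, the step function $g_6$ has jumps of size at most $2^{-6\alpha}$ at the points $i/64$. Hence $\xi(g_6)\le2^{-6\alpha}\sum_{i=1}^{63}|\xi(\mathbf 1_{[i/64,1]})|$, and the right side has mean at most $2^{6-6\alpha}\sqrt n/2=4\rho^6\sqrt n$. Starting the telescoping sum at level $6$ gives
\[
B\le\frac{\sqrt n}{2}\Big(1+8\rho^6+\frac{\rho^7}{1-\rho}\Big).
\]
The right side is at most $b(n)$ exactly when $8\rho^6-7\rho^7\le\sqrt2\rho^2+\rho-1$. At $\rho=2^{-1/2}$ the two sides are $0.381\ldots$ and $0.414\ldots$. On $[2^{-1/2},1]$ the left side has derivative at most $8(40/49)^5<3$, and the right side has derivative at least $3$. So the inequality holds throughout.
\end{proof}

\end{document}
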